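# Enumerating non-dominated vectors in order of a weighted objective: the best $l$ with $O(l^{\lfloor p/2\rfloor})$ subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiple objective integer linear programs with a bounded feasible region, integer costs and a fixed number $p\ge 2$ of objectives. We give a deterministic algorithm that lists all non-dominated vectors in non-increasing order of a prescribed positively weighted objective. Each subproblem adds at most $p$ lower bounds on the objectives to the original constraints. For every $l$, the first $l$ vectors are obtained after $O(l^{\lfloor p/2\rfloor})$ subproblems, whatever the total number of vectors and the size of the data. With three objectives, $12l-9$ subproblems suffice. For odd $p$ this saves a factor of order $l$ over the worst case of best-first search. The exponent is optimal for deterministic black-box methods whose subproblems have convex constraints and a quasi-concave objective in the objective space.

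**Keywords.** Integer Programming, Multiple Objective Programming, Ranked Enumeration.

**Mathematics Subject Classification.** 90C10, 90C29, 90C60.

## 1. Introduction

The non-dominated set of a Multiple Objective Integer Linear Programming (MOILP) problem is usually generated through a sequence of single objective problems. This set can be very large, and the process is often stopped early. It then matters both how many subproblems have been solved and which vectors have been obtained.

Sylva and Crema [13], building on Klein and Hannan [9], generate the vectors in order of a weighted objective. In [14] they generate them in a well dispersed order. In both methods every vector found adds binary variables and constraints to all later subproblems. In [15] they avoid this growth by using subproblems with only a lower bound on each objective. Their main result (Propositions 4 and 5 there) is that all non-dominated vectors are generated when the feasible region is bounded, the costs are integer and unit steps are used. They do not bound the number of subproblems in terms of the output, and they point out that the order of the output is lost.

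The number of subproblems has since been studied closely. Let $p$ be the number of objectives and $N$ the number of non-dominated vectors. For $p=3$, Dächert and Klamroth [4] obtained the bound $3N-2$, and Prinz and Ruzika [12] use at most $2N+1$ lexicographic subproblems. For fixed $p$, Klamroth, Lacour and Vanderpooten [8] obtained $O(N^{\lfloor p/2\rfloor})$ from the theory of local bounds and a count of maximal empty orthants [6]; see also [3,16]. These bounds concern the complete enumeration. They do not say when the best vectors for a given weighted objective become available. The method of Lokman and Köksalan [11] does follow an order, namely that of one of the objectives.

In this paper we recover the weighted order at no cost in the exponent. We keep the hypotheses and the subproblems of [15]. For fixed $p$, our algorithm lists all non-dominated vectors in order, and for every $l$ it lists the first $l$ after $O(l^{\lfloor p/2\rfloor})$ subproblems (Theorem 1). Taking $l=N$ gives the order of magnitude in [8], but the bound also holds when $l$ is much smaller than $N$, and it does not depend on the magnitude of the data. With three objectives the vectors can be delivered in order with at most 12 subproblems between one and the next (Corollary 1). The exponent is optimal in a black-box model (Theorem 2).

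The natural way to obtain an ordered output is to combine the local bounds of [8] with best-first search in the manner of Lawler [10]. This takes $O(l^{\lceil p/2\rceil})$ subproblems, so our gain in the exponent concerns odd $p$. For odd $p$ we show that the larger exponent is unavoidable for black-box methods that build their lower bounds only from vectors already listed (Proposition 4). Our method differs in that it uses some vectors before their turn.

Two ideas make this possible. First, although the local bounds may change many times, the tree that records their history has few leaves, whatever the order of insertion. For $p=3$ this is close to the counting of split boxes in [4], and a similar distinction between displacements and structural changes is made for Voronoi diagrams in [1]. Second, a vector is used early once it has been returned often enough to pay for the leaves it may create. This is an instance of the rent-or-buy principle [7].

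## 2. Theoretical basis and algorithm

We study the problem
$$(P):\quad \text{“max”}\ \{Cx:\ Ax\le b,\ x\ge 0,\ x\in\mathbb Z^n\},$$
where $C\in\mathbb Z^{p\times n}$ and $p\ge2$. Its feasible set $F(P)$ is assumed to be bounded and non-empty. Inequalities between vectors are componentwise, and $y>u$ means strict inequality in every component. We put $d=\lfloor p/2\rfloor$. Constants in $O(\cdot)$ depend only on $p$.

**Definition 1.** *A solution $x^*\in F(P)$ is* efficient*, and $Cx^*$ is* non-dominated*, if no $x\in F(P)$ satisfies $Cx\ge Cx^*$ and $Cx\ne Cx^*$.*

The order of the output is given by a function $\varphi:\mathbb Z^p\to\mathbb R$ that is *strictly increasing*: $\varphi(y)>\varphi(y')$ whenever $y\ge y'$ and $y\neq y'$. The main case is $\varphi(y)=\lambda^ty$ with $\lambda>0$, for which the subproblems are those of [15]:
$$(P_z):\quad \max\{\varphi(Cx):\ Cx\ge z,\ x\in F(P)\},\qquad z\in(\mathbb Z\cup\{-\infty\})^p .$$
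The solver reports infeasibility or gives an optimal solution $x$, in which case we say that it *returns* $Cx$. Ties may be broken arbitrarily. The following fact is well known; for weighted sums it is Proposition 1 of [15].

**Proposition 1.** *Every vector returned by a problem $(P_z)$ is non-dominated.*

*Proof.* A feasible vector dominating it would also satisfy the lower bounds and would have a larger value of $\varphi$. □

### 2.1. Local bounds

A finite set $H\subset\mathbb R^p$ is in *general position* if distinct points of $H$ differ in every component. This is not an assumption on $(P)$: in Section 2.2 we apply the results below to slightly shifted copies of the objective vectors. Definition 2 and Lemmas 1 and 2 are standard [6,8], and we include the short proofs.

**Definition 2.** *Let $H$ be in general position. A vector $u\in(\mathbb R\cup\{-\infty\})^p$ is a* local bound *of $H$ if no $g\in H$ satisfies $g>u$ and, for each $k$ with $u_k$ finite, there is $g^k\in H$ with $g^k_k=u_k$ and $g^k_j>u_j$ for all $j\ne k$.*

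The point $g^k$ is unique and is called the $k$-th *defining point* of $u$. With the convention $\max\emptyset=-\infty$, a local bound satisfies
$$u_k=\max\{g_k:\ g\in H,\ g_j>u_j\text{ for all }j\ne k\},\qquad k=1,\dots,p.\tag{1}$$

**Lemma 1.** *If $q\in\mathbb R^p$ and no $g\in H$ satisfies $g>q$, then $H$ has a local bound $u\le q$.*

*Proof.* Start with $u=q$. For $k=1,\dots,p$ in turn, replace $u_k$ by the right-hand side of (1). This does not increase $u_k$, and there is still no point $g>u$. If the new value is finite, the point attaining the maximum is a $k$-th defining point. It remains one when other components are lowered. □

**Lemma 2.** *Let $H\cup\{h\}$ be in general position, with $h\notin H$.*

*(i) A local bound $u$ of $H$ is a local bound of $H\cup\{h\}$ unless $h>u$. In that case we say that $h$* destroys *$u$.*

*(ii) Every local bound $w$ of $H\cup\{h\}$ that is not a local bound of $H$ arises from a destroyed local bound $u$ by replacing one component $u_k$ with $h_k$. The pair $(u,k)$ is determined by $w$.*

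*(iii) If $h$ destroys $u$, then replacing $u_k$ with $h_k$ gives a local bound of $H\cup\{h\}$ if and only if $g^i_k>h_k$ for every defining point $g^i$ of $u$ with $i\ne k$.*

*Proof.* Part (i) follows from the definition.

In (ii), $h$ must be a defining point of $w$, say the $k$-th. Then $k$ is the only index with $w_k=h_k$, and the other defining points of $w$ belong to $H$. Let $u$ agree with $w$ outside component $k$, and let $u_k$ be given by (1). Then $u_k<h_k$, so $h>u$. Moreover $u$ is a local bound of $H$, since lowering component $k$ preserves the other defining points. Equation (1) shows that no other choice of $u_k$ is possible.

In (iii), no point of $H\cup\{h\}$ lies strictly above the new vector, and $h$ is its $k$-th defining point. For $i\neq k$ with $u_i$ finite, the only possible $i$-th defining point is $g^i$. It qualifies exactly when $g^i_k>h_k$. □

In the situation of (ii) we call $w$ the *child of $u$ in direction $k$*. Note that $w\ge u$.

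Now insert points $h^1,\dots,h^s$ in general position, one at a time. The local bounds that appear along the way form a rooted tree, the *history tree*. Its root is $(-\infty,\dots,-\infty)$, the local bound of the empty set. A node has at most one child in each direction, and all its children are created when it is destroyed. The leaves are the current local bounds and the nodes that were destroyed without leaving a child.

For integers $q,s\ge0$ define
$$L_q(s)=\sum_{i=0}^{\lfloor q/2\rfloor}\frac{q!}{2^i\,(q-2i)!}\binom si .$$
Then $L_0(s)=L_1(s)=1$ and $L_q(0)=1$. Pascal's rule gives
$$L_q(s+1)-L_q(s)=\binom q2L_{q-2}(s)\qquad(q\ge2).\tag{2}$$

**Proposition 2.** *In every dimension $p\ge1$ and for every order of insertion, the history tree of $s$ points in general position has at most $L_p(s)$ leaves. In particular, these points have at most $L_p(s)$ local bounds.*

*Proof.* We use induction on $p$. For $p=1$ the tree is a path, so let $p\ge2$. If $c(u)$ denotes the number of children of $u$, the number of leaves is
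$$1+\sum_{u:\ c(u)\ge1}(c(u)-1)\ \le\ 1+\sum_u\binom{c(u)}2 .$$
By (2), it is enough to prove the following claim for fixed $j\ne k$: when $h$ is inserted into a set $H$ of $t$ points, at most $L_{p-2}(t)$ nodes receive children in both directions $j$ and $k$.

Let $u$ be such a node, with defining points $g^i$. By Lemma 2(iii),
$$g^i_j>h_j\quad(i\ne j),\qquad g^i_k>h_k\quad(i\ne k).\tag{3}$$
A bar will denote the deletion of components $j$ and $k$ from a vector.

We first show that $\bar u$ determines $u$. We have
$$u_j=\max\{g_j:\ g\in H,\ \bar g>\bar u,\ g_k>h_k\}.$$
Indeed, since $h_k>u_k$, every point admitted in this maximum is also admitted in formula (1) for $u_j$. If $u_j$ is finite, then $g^j$ is admitted by (3). The symmetric formula holds for $u_k$. This already proves the claim for $p=2$.

For $p\ge3$, consider
$$\bar H=\{\bar g:\ g\in H,\ g_j>h_j,\ g_k>h_k\}\subset\mathbb R^{p-2}.$$
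This set is in general position and does not depend on $u$. No point of $\bar H$ lies strictly above $\bar u$, because the corresponding point of $H$ would lie strictly above $u$. By (3), $\bar g^i\in\bar H$ for every defining point $g^i$ with $i\ne j,k$. Hence $\bar u$ is a local bound of $\bar H$. By induction there are at most $L_{p-2}(t)$ possibilities for it. □

The number of nodes can be larger than the number of leaves. If $w$ is created by $h$ in direction $k$, then deleting component $k$ turns $w$ into a local bound of the projection of $\{g\in H: g_k>h_k\}$. So the tree has at most
$$1+p\sum_{t<s}L_{p-1}(t)=O(s^{\lceil p/2\rceil})\tag{4}$$
nodes. For odd $p$, our algorithm exploits the gap between (4) and Proposition 2.

### 2.2. Algorithm

The algorithm does two separate things with a returned vector. It *lists* the vector, with a corresponding efficient solution, when its place in the order is certain. It *inserts* the vector when it decides to exclude it from later subproblems.

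If $y^1,\dots,y^s$ are the vectors inserted so far, put
$$h^i=y^i+\tfrac1{i+1}(1,\dots,1),\qquad H=\{h^1,\dots,h^s\}.$$
The set $H$ is in general position, and no component of its points is an integer. Its local bounds are called the *current* nodes of the history tree.

To *solve* a node $u$ means to solve $(P_z)$ with $z_k=\lfloor u_k\rfloor+1$, where $z_k=-\infty$ if $u_k=-\infty$. The constraint $Cx\ge z$ is then equivalent to $Cx>u$. We write $v(u)$ for the optimal value, with $v(u)=-\infty$ if the problem is infeasible, and $y(u)$ for the returned vector.

**Lemma 3.** *No inserted vector $y$ satisfies $y>u$ for a current node $u$. Every non-dominated vector $y$ that has not been inserted satisfies $y>u$ for some current node $u$.*

*Proof.* The first statement holds because $h^i>y^i$. For the second, $h^i>y$ would give $y^i\ge y$ by integrality, and hence $y^i=y$. So no point of $H$ lies strictly above $y$, and Lemma 1 gives a current node $u\le y$. No component of $u$ is an integer, so $u<y$. □

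#### 2.2.1. *Preliminary Algorithm*

Each node $u$ carries a label $\beta(u)$, which is an upper bound on $v(u)$. Best-first search proceeds as follows.

1. (Initialization step) Let $s=0$. The root is the only node. It is unsolved and has label $+\infty$.
2. Let $\beta^*$ be the largest label of a current node. List, in non-increasing order of $\varphi$, all returned vectors $y$ with $\varphi(y)\ge\beta^*$ that are not yet listed. If $\beta^*=-\infty$, *stop*.
3. Choose a current node $u$ with $\beta(u)=\beta^*$. If $u$ is already solved, let $y=y(u)$ and go to step 5.
4. Solve $u$ and set $\beta(u)=v(u)$. Go to step 2.
5. Insert $y$, increase $s$ by one, and update the current nodes by Lemma 2. Each new node is unsolved and receives the label of its parent. Go to step 2.

The next proposition allows extra insertions, so that it also covers the modification made below.

**Proposition 3.** *The algorithm stops after finitely many steps and lists every non-dominated vector exactly once, in non-increasing order of $\varphi$. The value $\beta^*$ never increases. All this remains true if, after any execution of step 4 that returns a vector, we may go to step 5 with $y=y(u)$.*

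*Proof.* A child is componentwise at least its parent, so its optimal value is no larger. Hence $\beta(u)\ge v(u)$ always holds, and neither step 4 nor step 5 increases the largest label.

By Proposition 1, only non-dominated vectors are listed or inserted. By Lemma 3, the vector inserted in step 5 has not been inserted before. There are therefore at most $N$ insertions and finitely many nodes. Each iteration solves a previously unsolved node or inserts a vector, so the algorithm stops.

Consider an execution of step 2. A non-dominated vector $y$ that has not been returned has not been inserted. By Lemma 3 it satisfies $\varphi(y)\le v(u)\le\beta^*$ for some current node $u$. After step 2, every unlisted non-dominated vector thus has value at most $\beta^*$, while every listed vector has value at least $\beta^*$. This proves that the order is correct. When $\beta^*=-\infty$, no non-dominated vector can remain unlisted. □

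A vector inserted through step 3 has value $\beta^*$, so it is already listed. By (4), the preliminary algorithm lists the first $l$ vectors after $O(l^{\lceil p/2\rceil})$ subproblems. Section 3 shows that this estimate is sharp for odd $p$. The cause is that many nodes may return the same vector while it waits for its turn.

#### 2.2.2. *Insertion of Vectors before their Turn*

Inserting every vector as soon as it is returned would remove these repetitions. However, vectors of low value would then subdivide the search region, and their number would not be controlled by $l$. We therefore charge a price for an insertion. Let
$$a(s)=L_p(s+1)-L_p(s)=\binom p2L_{p-2}(s).$$
This is a positive, non-decreasing, integer-valued polynomial of degree $d-1$ on the non-negative integers. For $p=3$ it is the constant 3.

The *modified algorithm* keeps a counter $\kappa(y)$ of the number of subproblems that have returned $y$, and replaces step 4 by the following instruction.

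> 4′. Solve $u$ and set $\beta(u)=v(u)$. If the problem is infeasible, go to step 2. Otherwise let $y=y(u)$ and increase $\kappa(y)$ by one. If $\kappa(y)\ge 2a(s)$, go to step 5; if not, go to step 2.

**Theorem 1.** *Let $(P)$ have $p\ge2$ objectives, an integer cost matrix, a bounded non-empty feasible set and $N$ non-dominated vectors. Let $\varphi$ be strictly increasing, and put*
$$Q(l)=4l\,a\big(d(2l+1)\big)+3 .$$
*The modified algorithm lists every non-dominated vector exactly once, in non-increasing order of $\varphi$. For $1\le l\le N$, the $l$-th vector is listed after at most $Q(l-1)=O(l^{\lfloor p/2\rfloor})$ subproblems. The algorithm stops after at most $Q(N)$ subproblems. For $p=3$ these bounds are $12l-9$ and $12N+3$.*

*Proof.* The statement about the output is Proposition 3.

Fix a moment at which step 3 is about to be executed. Suppose that $l$ vectors have been listed and $s$ have been inserted. Since step 2 has just been executed and $\beta^*$ never increases, the listed vectors are exactly the returned vectors of value at least $\beta^*$. Call a solved node $u$ *high* if $v(u)\ge\beta^*$ and *low* otherwise. Let $G$ and $B$ be the numbers of high and low nodes, including destroyed ones. Then $G+B$ subproblems have been solved.

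*High nodes.* Each high node returned a listed vector. After a vector is returned, either it is inserted, in which case it is never returned again, or its counter is below the threshold in force. Since $a$ is non-decreasing and integer-valued, no counter exceeds $2a(s)$. Thus
$$G\le 2l\,a(s).\tag{5}$$

*Low nodes.* A node can be solved only while it is current, hence before its children exist. So the proper descendants of a low node $u$ have always had labels at most $v(u)<\beta^*$. On the other hand, each node chosen so far in step 3 had a label at least $\beta^*$ when it was chosen. Consequently no low node is a proper descendant of another. The subtrees rooted at the low nodes are disjoint, and each contains a leaf. By Proposition 2,
$$B\le L_p(s)=1+\sum_{t=0}^{s-1}a(t).$$

Split the last sum as $A^++A^-$. The term $a(t)$ belongs to $A^+$ if $y^{t+1}$ has been listed, and to $A^-$ otherwise. If $y^{t+1}$ has not been listed, it was inserted through step 4′. It was therefore returned by at least $2a(t)$ nodes, and all of them are low. Different vectors were returned by different nodes. Hence
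$$2A^-\le B\le 1+A^++A^- .$$
It follows that
$$A^-\le 1+A^+,\qquad B\le 2+2A^+\le 2+2l\,a(s).\tag{6}$$

*Number of insertions.* Suppose $s\ge1$. The function $a(t)$ is a non-negative combination of the $\binom ti$ with $0\le i\le d-1$, and
$$\sum_{t=0}^{s-1}\binom ti=\frac s{i+1}\binom{s-1}i\ge\frac sd\binom{s-1}i .$$
Using (6), $A^+\le l\,a(s-1)$ and $a(s-1)\ge1$, we obtain
$$\frac sd\,a(s-1)\le A^++A^-\le 1+2A^+\le(2l+1)\,a(s-1).$$
Therefore
$$s\le d(2l+1),\tag{7}$$
and this also holds for $s=0$.

By (5), (6) and (7), $G+B\le Q(l)-1$. At most one more subproblem is solved before the next execution of step 2. The $l$-th vector is listed at the end of an iteration that began with at most $l-1$ listed vectors, and the last iteration begins with at most $N$. Since $Q$ is non-decreasing, the bounds follow. For $p=3$ we have $Q(l)=12l+3$. □

A standard buffering argument (see, for example, [2]) turns the theorem into a bound on the delay.

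**Corollary 1.** *Under the hypotheses of Theorem 1, the non-dominated vectors can be delivered in non-increasing order of $\varphi$ so that at most 3 subproblems precede the first, and $O(l^{\lfloor p/2\rfloor-1})$ are solved between the $l$-th and the next one, or the end of the process. For $p=3$ the latter number is at most 12.*

*Proof.* Deliver the $l$-th listed vector just before subproblem number $Q(l-1)+1$ would be solved, or when the algorithm stops if that happens earlier. By Theorem 1 the vector is available at that time. The delay is at most $Q(l)-Q(l-1)$, and $Q$ is a polynomial of degree $d$. □

The work outside the solver is polynomial in $l$ for fixed $p$. By (7), there are $O(l)$ insertions before the $l$-th vector is listed. If defining points are stored, Lemma 2 carries out each insertion in one pass over the $O(l^d)$ current nodes. With priority queues for the labels and the returned vectors, and a search tree for the counters, the total is $O(l^{d+1})$ operations, counting an evaluation of $\varphi$ as one. No auxiliary integer program is needed to select the next region.

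## 3. Example

In this section and the next, a *black-box algorithm* is a deterministic algorithm that learns about the right-hand side $b$ only through the answers to its subproblems. It must be correct for every instance and all valid answers.

We describe instances by their sets $Y$ of objective vectors. Any non-empty subset $Y$ of a finite set $\Omega\subset\mathbb Z^p$ arises from a MOILP problem as follows. Use one non-negative integer variable $x_\omega$ for each $\omega\in\Omega$, with cost column $\omega$. Impose $\sum_\omega x_\omega=1$ and $x_\omega\le b_\omega$, where $b_\omega=1$ for $\omega\in Y$ and $b_\omega=0$ otherwise. We take $\Omega$ to contain all vectors used in a construction, so the instances compared differ only in $b$.

When $d$ pairs of components are used, *block* $j$ consists of components $2j-1$ and $2j$.

**Proposition 4.** *Let $p=2d+1$, $\varphi(y)=y_1+\dots+y_p$ and $m\ge2$. Consider a black-box algorithm that lists the non-dominated vectors in non-increasing order of $\varphi$. Suppose it solves only problems $(P_z)$ in which every finite $z_k$ equals $y_k+1$ for some vector $y$ already listed. On some instance it solves at least $(m-1)m^d$ subproblems before it lists vector number $d(m+1)+m$.*

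*Proof.* Let $M=(2d+3)m$. The set $Y$ consists of two families.

- The $d(m+1)$ *staircase vectors* equal $(i,m-i)$ in one block, with $0\le i\le m$, and equal $M$ in all other components.
- The $m$ *chain vectors* are $q^r=(4m-3r,m,\dots,m,r)$ for $1\le r\le m$.

These vectors are pairwise incomparable. The staircase vectors have value greater than $M$, and $\varphi(q^r)=M-2r$. So the staircase vectors are listed first, followed by $q^1,\dots,q^m$.

Call $c\in\mathbb Z^{2d}$ a *corner* if each of its blocks has the form $(i+1,m-i)$ with $0\le i<m$. There are $m^d$ corners. Fix a corner $c$ and an index $1\le r<m$, and put
$$g=(c,\gamma),\qquad \gamma=M-2r-1-d(m+1).$$
Then $m<\gamma\le M$ and $\varphi(q^{r+1})<\varphi(g)<\varphi(q^r)$. No staircase vector dominates $g$, since each block of $c$ has sum $m+1$. No chain vector does, since $\gamma>m$. On the instance $Y\cup\{g\}$ it would therefore be wrong to list $q^{r+1}$ before $g$.

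Hence, before listing $q^{r+1}$ on the instance $Y$, the algorithm must solve some $(P_z)$ whose answer is not valid for $Y\cup\{g\}$. This requires $z\le g$. It also requires that neither $q^r$ nor any staircase vector be $\ge z$.

If a block of $z$ differed from the corresponding block $(i+1,m-i)$ of $c$, it would be at most $(i,m-i)$ or at most $(i+1,m-i-1)$. A staircase vector would then be $\ge z$. So $z=(c,z_p)$, and $q^r\not\ge z$ forces $z_p>r$. The vectors listed so far have last component $M$ or at most $r$, and $z_p\le\gamma\le M$. The restriction on the algorithm leaves only $z_p=r+1$.

Thus the algorithm solves the problem with $z=(c,r+1)$ for every corner $c$ and every $1\le r<m$. □

The preliminary algorithm satisfies the restriction in Proposition 4. For $p=3$ the instance has $2m+1$ non-dominated vectors. The preliminary algorithm needs at least $m(m-1)$ subproblems to list them, while the modified algorithm needs at most $24m+3$. For $m=1000$ these numbers are $999\,000$ and $24\,003$. The saving arises because a chain vector is inserted at the latest when six nodes have returned it. The nodes at the other corners then move upward without being solved.

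## 4. Lower bound

We now show that the exponent in Theorem 1 cannot be reduced, even with more general subproblems. A *convex subproblem* has the form
$$\max\{\psi(Cx):\ Cx\in K,\ x\in F(P)\},$$
where $K\subset\mathbb R^p$ is convex and $\psi$ is quasi-concave on $K$. Both may change from one subproblem to the next. This includes arbitrary weights, arbitrary linear constraints on the objectives, and Tchebycheff objectives. It does not include the disjunctive constraints of [13].

The proof combines the usual product construction for sets with many local bounds (see [6,8]) with a midpoint argument of the kind used for hiding sets in [5].

**Theorem 2.** *Let $p\ge2$, $d=\lfloor p/2\rfloor$, $l>d$ and $\varphi(y)=\lambda^ty$ with $\lambda>0$. There is an instance with $l$ non-dominated vectors on which every black-box algorithm that uses convex subproblems, and lists the vectors in non-increasing order of $\varphi$, solves at least $(l/d)^d$ subproblems before it lists the $l$-th vector.*

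*Proof.* Let $m=\lfloor(l-1)/d\rfloor\ge1$ and $M=2m^2$. In the plane, define
$$c^i=\big(2i,\ 2(m^2-i^2)\big)\quad(0\le i\le m),\qquad \sigma^k=\big(2k+1,\ 2(m^2-k^2)-1\big)\quad(0\le k<m).$$
We never have $c^i\le\sigma^k$, since the first component would require $i\le k$ and the second $i>k$. However, if $i\ne j$ and $k=\lfloor(i+j)/2\rfloor$, then $k<m$, $i+j\le2k+1$ and $i^2+j^2\ge2k^2+1$. Hence
$$\tfrac12(c^i+c^j)\le\sigma^k.\tag{8}$$

Consider the $dm$ vectors that equal some $\sigma^k$ in one block and equal $M$ in all other components. They are pairwise incomparable. Let $Y$ consist of all non-negative integer vectors that are at most one of them, together with
$$e^r=(M+r,\ -Rr,\ 0,\dots,0),\qquad r=1,\dots,l-dm,$$
where $R$ is an integer greater than $\lambda_1(M+1)/\lambda_2$. There is at least one vector $e^r$, and each has negative value. The set $Y$ has exactly $l$ non-dominated vectors, namely the $dm$ vectors above and the $e^r$.

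A *candidate* is a vector that equals some $c^i$ in each block and, if $p$ is odd, has last component 0. There are $(m+1)^d\ge(l/d)^d$ candidates. A candidate $g$ does not belong to $Y$, is non-dominated in $Y\cup\{g\}$, and has $\varphi(g)\ge0$. The correct list for $Y$ omits $g$ and contains a vector of negative value. It is therefore not a correct initial segment of the list for $Y\cup\{g\}$.

Say that a subproblem $(K,\psi)$ *detects* $g$ if $g\in K$ and $\psi(g)>\psi(y)$ for all $y\in Y\cap K$. If it does not detect $g$, its answer for $Y$ is also valid for $Y\cup\{g\}$. So every candidate must be detected before the $l$-th vector is listed.

Suppose that one subproblem detects two candidates $g\ne g'$. Their midpoint $y$ is a non-negative integer vector with all components at most $M$. By (8), applied to a block in which $g$ and $g'$ differ, $y\in Y$. By convexity $y\in K$, and by quasi-concavity $\psi(y)\ge\min\{\psi(g),\psi(g')\}$. This contradicts the detection of both. Each subproblem thus detects at most one candidate, and the bound follows. □

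## 5. Conclusions

For a fixed number of objectives, the small subproblems of [15] and the weighted order of [13] can be had together. The best $l$ non-dominated vectors are listed after $O(l^{\lfloor p/2\rfloor})$ subproblems, and this order of growth is optimal for deterministic black-box methods with convex subproblems. With three objectives, a constant number of subproblems per vector suffices.

The constants grow quickly with $p$, and for even $p$ the preliminary algorithm already has the optimal exponent. All results are worst-case bounds, and no computational comparison has been made.

The analysis covers exact enumeration with integer objective values. It relies on the fact that a vector inserted early excludes only itself and vectors that it dominates. This fails when the step parameter of [15] is greater than one, and the dispersion order of [14] also changes if a vector is accepted early. Whether the exponent $\lfloor p/2\rfloor$ can be reached for odd $p$ in those two settings is left open.
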